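# Turning Quadratic Measurements Into Gaussian Samples: Optimal Measurement, Data and Round Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—A quadratic measurement records the average energy of a random vector along one sensing direction. Most guarantees for such measurements treat one structured class of covariance matrices at a time. In this paper, we determine what the measurements are worth without structure. We show that one noisy sensor, steered by its own readings during a single pass over a sub-Gaussian stream, can produce independent Gaussian samples whose covariance is the unknown $d\times d$ matrix or its inverse. It needs only bounded variances and a lower bound on the smallest eigenvalue, which a ridge can supply. Every guarantee known for complete Gaussian samples therefore transfers to quadratic measurements. One sample costs about $d$ measurements and $d^2$ stream snapshots, and both costs are optimal up to logarithmic factors. We also find, up to constants, the minimax entrywise error for unstructured covariance and precision matrices. Finally, we prove that feedback is indispensable. With any fixed number of rounds, one sample requires $\Omega(d^2)$ measurements, even if these are exact and arbitrary linear functionals. With polynomially fewer measurements and a condition number $\kappa$ up to a small power of $d$, $\Theta(\sqrt\kappa\log d)$ rounds are necessary and sufficient.**

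## I. Introduction

Many acquisition devices cannot record a high-dimensional signal $x\in\mathbb R^d$, but can record the average energy of a projection $a^\top x$. This energy estimates $a^\top\Sigma a$, where $\Sigma$ is the covariance matrix, and is called a quadratic measurement. Multivariate statistics, on the other hand, is built for complete samples. The basic question is whether well-designed quadratic measurements can replace complete samples, and at what price.

The literature has mostly approached this question one model at a time. Chen, Chi and Goldsmith [2] recovered sparse, low-rank and Toeplitz low-rank matrices from random sensing vectors. Dasarathy *et al.* [3] treated distributed sparsity, and Vayer *et al.* [4] treated sparse inverses. Wang and Zhao [1] proposed a nonconvex penalty with the aim of attaining the oracle rate for sparse matrices, and they singled out the design of the sensing vectors as the central issue. Without structure, Azizyan, Krishnamurthy and Singh [5] showed that one random projection of each of $n$ snapshots gives entrywise error about $d/\sqrt n$. Their scheme records one number per snapshot, so it takes at least order $d^2$ measurements before it becomes informative. In all these works, the sensing vectors do not depend on the readings.

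In this paper, we let the readings steer the sensor and obtain three results.

- **Synthesis (Theorem 4).** For fixed conditioning, about $Nd$ measurements on $Nd^2$ snapshots produce $N$ independent samples from $\mathcal N(0,\Sigma)$ or $\mathcal N(0,\Sigma^{-1})$, up to a small total variation error. The stream need not be Gaussian.
- **Sharp rates (Theorem 6).** With $m$ measurements, $n$ snapshots and noise level $\sigma$, the minimax entrywise error is of order $\sqrt{((d+\sigma^2)/m+d^2/n)\log d}$. This holds for $\Sigma$ and for $\Sigma^{-1}$, with no sparsity. It shows that the cost of synthesis is optimal up to logarithms.
- **Rounds (Theorem 8).** Synthesis from polynomially fewer than $d^2$ measurements needs $\Omega(\sqrt\kappa\log d)$ rounds of feedback, which our scheme attains.

Several ingredients come from earlier work. Simulating samples in order to reuse ordinary estimators was proposed for discrete distributions under communication constraints in [6]. The link between Gaussian samplers and linear solvers is classical [7], [8]. We use the contraction bound of [9] and an averaging device from [10]. Our conversion of unknown noise into Gaussian noise is a signed-kernel reduction in the spirit of [11]. The minimax lower bound combines ideas from adaptive sparse recovery [12], [13].

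The round lower bound needs a new argument. Krylov-type lower bounds are known for matrix–vector queries [14], including a $\sqrt\kappa\log d$ bound for Gaussian sampling from products with the precision matrix [15]. They do not cover general linear measurements. For those, Kacham and Woodruff [16] proved that low-rank recovery needs $\Omega(\log d/\log\log d)$ rounds. We show that, on a Gaussian matrix, the output of $r$ rounds of general linear measurements approximately obeys a positivity constraint characteristic of $r$ Krylov steps. All proofs are in the appendices.

## II. Quadratic Model and the Synthesis Problem

### A. The Measurement Model

Let $x_1,x_2,\ldots$ be i.i.d. zero-mean snapshots with covariance $\Sigma$. The $k$-th measurement is

$$y_k=\frac1{|B_k|}\sum_{t\in B_k}(a_k^\top x_t)^2+\eta_k,\qquad \|a_k\|^2\le d, \tag{1}$$

where $B_1,B_2,\ldots$ are consecutive, disjoint, nonempty blocks and $\eta_k$ is noise. The vector $a_k$ and the length of $B_k$ may depend on earlier readings and on private randomness.

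An *$(m,n)$-scheme* uses at most $m$ measurements and $n$ snapshots, and we always take $m\le n$. It has *$r$ rounds* if its measurements form $r$ batches, each chosen from the results of the earlier batches.

Each snapshot thus feeds one measurement, as in the streaming scheme of [2]. In [1], all measurements share the same snapshots. The two models agree in the limit of long averages. They differ for short ones, since many sensors sharing a single snapshot could recover it by phase retrieval.

### B. Sample Synthesis

**Definition 1.** A scheme *synthesizes $N$ samples from a law $P$ with error $\delta$* if the law of its output is within total variation distance $\delta$ of $P^{\otimes N}$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{\max}$ for the largest absolute entry. Positive constants $c,C$ may change from line to line, and $d$ is always larger than a constant.

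## III. Sensing Algorithm

### A. Probing a Matrix–Vector Product

Fix $\kappa\ge1$ and a known diagonal matrix $D$, and put

$$K=\Sigma-\operatorname{diag}(\Sigma)+D,\qquad \rho=\sqrt{512\kappa}.$$

The routine $\mathrm{Probe}(v,i,\nu)$ estimates $(Kv)_i$ to accuracy $\nu\le1$. If $\|v\|^2>\rho^2d$, it returns $0$. Otherwise it measures each of

$$a_\pm=\tfrac12\left(\sqrt d\,e_i\pm(v-v_ie_i)/\rho\right)$$

a total of $h=1+\lfloor C\rho^2\sigma^2/(d\nu^2)\rfloor$ times, on blocks of $b=\lceil C\rho^2d/(h\nu^2)\rceil$ snapshots. With $\bar y_\pm$ the average readings, it returns

$$Y=D_{ii}v_i+\rho(\bar y_+-\bar y_-)/\sqrt d .$$

The error of $Y$ has an unknown law that depends on $v$. The routine $\mathrm{Draw}(v,i,\varsigma)$ replaces it by nearly Gaussian noise of known variance $\varsigma^2$. It takes $J+1$ probes $Y_0,\ldots,Y_J$ with $\nu=\varsigma/(12J)$, sets $\theta_j=(Y_j-Y_0)/\varsigma$, and forms

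$$f(u)=\sum_{k=0}^J\frac{\theta_1\cdots\theta_k}{k!}\,\mathrm{He}_k(u). \tag{2}$$

Here $\mathrm{He}_k$ are the monic Hermite polynomials for the standard normal density $\varphi$. The routine samples $U$ from the density proportional to $\max(f,0)\varphi$ and returns $Y_0+\varsigma U$.

### B. The Closed-Loop Sampler

The sensor runs a Gibbs sampler whose precision matrix is $K$, and the measurement noise becomes part of the sampler's own randomness. Let $\tau\in[0,1]$ be an optional ridge, and set

$$\ell=\log(Nd\kappa/\delta),\qquad J=\lceil C\ell\rceil,\qquad T=\lceil C\kappa d\ell\rceil .$$

**Algorithm 1: Sample synthesis.**

**Input:** $N,\delta,\kappa,\tau,\sigma$, and a mode (covariance or precision).

1. Using $a=\sqrt d\,e_i$, estimate each $\Sigma_{ii}$ to within $\delta/(8\kappa\sqrt{Nd})$. Call the resulting diagonal matrix $\hat D$.
2. Set $D=\hat D+\tau I$ in precision mode, and $D=\hat D+\tau I-\frac1{2\kappa}I$ in covariance mode. Stop if some $D_{ii}\notin[\frac1{8\kappa},3]$.
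3. Start from $v=0$. For $T$ steps, pick $i$ uniformly and set $v_i\leftarrow v_i-\mathrm{Draw}(v,i,\sqrt{D_{ii}})/D_{ii}$.
4. In precision mode, output $v$. In covariance mode, output $\big(\mathrm{Draw}(v,i,(2\kappa)^{-1/2})\big)_{i\le d}$.
5. Perform steps 3–4 independently $N$ times.

If $\Sigma+\tau I\preceq I$, step 3 has a parallel version. Let $\varrho=1-1/(2\sqrt\kappa)$, $\beta=\varrho^2$ and $\varsigma^2=(1-\beta)/2$. Starting from $v^{(-1)}=v^{(0)}=0$, iterate

$$v^{(t+1)}=(1+\beta)v^{(t)}-\beta v^{(t-1)}-\big(\mathrm{Draw}(v^{(t)},i,\varsigma)\big)_{i\le d}. \tag{3}$$

Then set $v=v^{(T')}+v^{(T'+1)}$, where $T'=\lceil C\sqrt\kappa\,\ell\rceil$.

## IV. Statistical Analysis

### A. Assumptions

**Assumption 2.** *We have $\max_i\Sigma_{ii}\le1$, and $\|a^\top x_t\|_{\psi_2}\le L_0(a^\top\Sigma a)^{1/2}$ for every $a$.*

**Assumption 3.** *The $\eta_k$ are i.i.d., independent of everything else, centered and sub-Gaussian with a known variance proxy $\sigma^2\ge0$.*

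Constants may depend on $L_0$. The laws of the data and noise are otherwise unknown, and $\|\Sigma\|$ may be as large as $d$.

### B. Guarantees and Consequences

**Theorem 4 (Synthesis).** *Suppose Assumptions 2 and 3 hold and $\Sigma_\tau:=\Sigma+\tau I\succeq\kappa^{-1}I$. Let $\delta\in(0,1)$, assume $\ell\le cd$, and put $\Lambda=\kappa^3\delta^{-2}\ell^4$. Then Algorithm 1 synthesizes $N$ samples with error $\delta$, from $\mathcal N(0,\Sigma_\tau)$ in covariance mode and from $\mathcal N(0,\Sigma_\tau^{-1})$ in precision mode. Its costs satisfy*

$$m\le C\Lambda N(d+\sigma^2),\qquad n\le m+C\Lambda Nd^2 .$$

*If also $\Sigma_\tau\preceq I$, the parallel version has the same guarantees and uses $O(\sqrt\kappa\,\ell)$ rounds.*

One may take $\tau=0$ when $\Sigma\succeq\kappa^{-1}I$, and $\tau=1/\kappa$ for arbitrary $\Sigma$.

*Remark 5.* A procedure that succeeds with probability $1-\alpha$ on $N$ Gaussian samples succeeds with probability at least $1-\alpha-\delta$ on the output. This covers estimators, tests and confidence sets. For example, the oracle rate $\sqrt{s/N}$ for $s$-sparse covariance matrices [17] carries over under the conditions of that paper. A scheme tailored to one structured class may of course do better on that class.

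For entrywise estimation, the logarithmic losses can be removed.

**Theorem 6 (Minimax rates).** *Let $m\le c_0d^2$ for a small constant $c_0$, and define*

$$\psi=\sqrt{\left(\frac{d+\sigma^2}{m}+\frac{d^2}{n}\right)\log d}.$$

*(a) Under Assumptions 2 and 3, some $(m,n)$-scheme achieves $\|\hat\Sigma-\Sigma\|_{\max}\le C\psi$ with probability at least $1-1/d$. If $\Sigma\succeq\kappa^{-1}I$, some $(m,n)$-scheme achieves $\|\hat\Theta-\Sigma^{-1}\|_{\max}\le C_\kappa\psi$ with the same probability.*

*(b) Let the data be Gaussian and $\eta_k\sim\mathcal N(0,\sigma^2)$. For every $(m,n)$-scheme there is a matrix $\frac12I\preceq\Sigma\preceq I$ for which $\|\hat\Sigma-\Sigma\|_{\max}\ge c\min(\psi,1)$ with probability at least $1/3$. The same holds for estimating $\Sigma^{-1}$.*

When $\sigma^2\le d$, the entrywise accuracy of [5] is therefore reached with order $n/d$ measurements instead of $n$. A restriction on $m$ is needed, because $d(d+1)/2$ exact measurements determine $\Sigma$.

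**Corollary 7.** *In the setting of Theorem 6(b), suppose a scheme synthesizes $N\ge C\log d$ samples from $\mathcal N(0,\Sigma)$ with error $1/4$, for all $\frac12I\preceq\Sigma\preceq I$. Then $m\ge cN(d+\sigma^2)$ and $n\ge cNd^2$.*

Indeed, the sample covariance of the output has entrywise error $O(\sqrt{\log d/N})$ with probability greater than $2/3$, and Theorem 6(b) applies.

### C. The Necessity of Feedback

We now allow exact measurements $\operatorname{tr}(A\Sigma)$ with arbitrary symmetric $A$. For Gaussian data these can simulate (1), so the following bound covers our model.

**Theorem 8 (Rounds).** *Let $\kappa\ge20$ and $r\ge1$. Suppose a scheme makes $m$ exact linear measurements in $r$ rounds. Suppose it synthesizes one sample from $\mathcal N(0,\Sigma)$ with error $1/2$ whenever $\kappa^{-1}I\preceq\Sigma\preceq I$. Then*

$$\max\{m,d^{3/2}\}\ \ge\ c\,\kappa^{-16}e^{-40r/\sqrt\kappa}\,d^2 .$$

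*Remark 9.* For fixed $r$ and $\kappa$, this gives $m=\Omega(d^2)$. A fixed design must then spend, up to a constant, as many measurements on one sample as on the whole matrix.

Next, fix $\alpha\in(0,1/2]$. If $m\le d^{2-\alpha}$ and $20\le\kappa\le d^{\alpha/32}$, then $r\ge\frac{\alpha}{100}\sqrt\kappa\log d$ for large $d$. This matches the number of rounds in Theorem 4 up to a constant.

## V. Conclusion and Discussion

We have shown that quadratic measurements with feedback can replace complete Gaussian samples in any covariance inference problem. For fixed conditioning, the price of a sample is about $d$ measurements, $d^2$ snapshots and $\log d$ rounds, and each of these is necessary.

Two questions remain open. We have not optimized the dependence of $m$ and $n$ on $\kappa$ and $\delta$ in Theorem 4. Also, Theorem 8 concerns synthesis and does not say how many rounds the estimation rates of Theorem 6 require.

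## Appendix A: Proof of Theorem 4

We use the Bernstein, Hanson–Wright and Gaussian concentration inequalities, and standard nets, as in [18]. We also use the bound from [19]

$$\mathrm{TV}\big(\mathcal N(0,A),\mathcal N(0,B)\big)\le\tfrac32\|B^{-1/2}AB^{-1/2}-I\|_{\rm F},\qquad B\succ0, \tag{4}$$

which is trivial when $A$ is singular.

Call $D$ *admissible* if $D\preceq3I$ and $K\succeq\frac18(\Sigma+\kappa^{-1}I)$. Call $v$ *regular* if $v^\top Kv\le64d$.

**Lemma 10.** *Let $D$ be admissible and $v$ regular, and put $\mu=(Kv)_i$. Given the past, a probe satisfies*

$$\mathbb E e^{t(Y-\mu)}\le e^{t^2\nu^2/2}\qquad\text{for }|t|\le\sqrt d/\nu^2 .$$

*It uses $O(1+\kappa\sigma^2/(d\nu^2))$ measurements, and $O(\kappa d/\nu^2)$ snapshots beyond one per measurement.*

*Proof.* Both $\|v\|^2$ and $v^\top\Sigma v$ are at most $\rho^2d$. Hence $\|a_\pm\|^2\le d$ and $a_\pm^\top\Sigma a_\pm\le3d$. Polarization gives $\mathbb EY=\mu$.

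Each squared projection has sub-exponential norm $O(d)$. Therefore, for $|t|\le chb/(\rho\sqrt d)$,

$$\log\mathbb Ee^{t(Y-\mu)}\le Ct^2\rho^2\left(\frac d{hb}+\frac{\sigma^2}{dh}\right).$$

The claims follow from the choice of $h$ and $b$. ∎

**Lemma 11.** *Under the same conditions, if $0<\varsigma^2\le3$, the output of $\mathrm{Draw}(v,i,\varsigma)$ is within total variation distance $Ce^{-J/4}$ of $\mathcal N(\mu,\varsigma^2)$.*

*Proof.* By Lemma 10, each probe has variance at most $\nu^2$, and $|Y_j-\mu|\le\varsigma/(8\sqrt J)$ except with probability $2e^{-J}$. Condition on a value of $Y_0$ satisfying this inequality, and put $\theta=(\mu-Y_0)/\varsigma$.

The $\theta_j$ are now i.i.d., with mean $\theta$ and second moment at most $1$. Thus $\mathbb Ef$ is the degree-$J$ truncation of

$$\frac{\varphi(u-\theta)}{\varphi(u)}=\sum_{k\ge0}\frac{\theta^k}{k!}\mathrm{He}_k(u).$$

By orthogonality, the truncation error in $L^2(\varphi)$ is at most $8^{-J}$, and $\mathbb E\|f\|^2_{L^2(\varphi)}\le e$.

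Let $g$ be an independent standard normal. Comparing coefficients gives $|\mathrm{He}_k(u)|\le\mathbb E(|u|+g)^k$. So if $|u|\le\sqrt J$ and all $|\theta_j|\le1/(4\sqrt J)$, then

$$|f(u)-1|\le e^{1/4+1/32}-1<1 .$$

Consequently $\mathbb P(f(g)<0)\le2Je^{-J}+2e^{-J/2}$. By Cauchy–Schwarz, the negative part satisfies $\mathbb E\int f_-\varphi\le Ce^{-J/4}$.

Since $\int f\varphi=1$, the normalized positive part differs from $f$ by at most $2\int f_-\varphi$ in $L^1(\varphi)$. Hence $U$ is within $Ce^{-J/4}$ of $\mathcal N(\theta,1)$, which proves the claim. ∎

**The diagonal.** Let $u\le1$. By Bernstein's inequality, all $\Sigma_{ii}$ can be estimated to within $u$, with failure probability $\alpha$, using

$$O\!\left(d+\frac{\sigma^2\log(d/\alpha)}{du^2}\right)\text{ measurements and }O\!\left(\frac{d\log(d/\alpha)}{u^2}\right)\text{ further snapshots.} \tag{5}$$

Take $\alpha=\delta/4$ and $u=\delta/(8\kappa\sqrt{Nd})$. These costs fit the budget of the theorem. Condition on success. In both modes,

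$$K\succeq\Sigma_\tau-\tfrac3{4\kappa}I\succeq\tfrac14\Sigma_\tau\succeq\tfrac18(\Sigma+\kappa^{-1}I),$$

so $D$ is admissible.

Put $K_0=\Sigma_\tau-\operatorname{diag}(\Sigma)+\hat D$. By (4), $N$ samples from $\mathcal N(0,K_0)$ are within $\frac32\kappa u\sqrt{Nd}\le\delta/4$ of $N$ samples from $\mathcal N(0,\Sigma_\tau)$. The same bound holds for the inverses.

**The ideal chain.** Suppose first that every Draw is exactly Gaussian. Set $w=K^{1/2}v$ and $u_i=K^{1/2}e_i/\sqrt{D_{ii}}$, a unit vector. If $i_t$ is the coordinate chosen at step $t$, then

$$w_t=P_tw_{t-1}+\xi_tu_{i_t},\qquad P_t=I-u_{i_t}u_{i_t}^\top,$$

with i.i.d. standard normal $\xi_t$. Let $Q_{t,j}=P_t\cdots P_{j+1}$ and $c_{t,j}=Q_{t,j}u_{i_j}$. Then

$$w_t=\sum_{j\le t}c_{t,j}\xi_j,\qquad \sum_{j\le t}c_{t,j}c_{t,j}^\top=I-Q_{t,0}Q_{t,0}^\top, \tag{6}$$

where the second sum telescopes. Moreover,

$$\mathbb Eu_{i_t}u_{i_t}^\top=d^{-1}K^{1/2}D^{-1}K^{1/2}\succeq I/(24\kappa d).$$

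So for every fixed vector $g$,

$$\mathbb E\|Q_{t,j}^\top g\|^2\le e^{-(t-j)/(24\kappa d)}\|g\|^2 . \tag{7}$$

Apply (4) conditionally on the indices. By (6) and (7), the final $v$ is within $\frac32\mathbb E\|Q_{T,0}\|_{\rm F}^2\le\delta/(4N)$ of $\mathcal N(0,K^{-1})$. In precision mode $K=K_0$. In covariance mode, step 4 maps $\mathcal N(0,K^{-1})$ to $\mathcal N(0,K+\frac1{2\kappa}I)=\mathcal N(0,K_0)$.

**The actual chain.** By (6), each ideal state is irregular with probability at most $\mathbb P(\chi_d^2>64d)\le e^{-d}$. There are $O(N\kappa d\ell)$ calls to Draw. Coupling them one at a time by Lemma 11, the actual and ideal processes differ with probability at most

$$CN\kappa d\ell\,(e^{-J/4}+e^{-d})\le\delta/4 .$$

The four errors sum to at most $\delta$.

Every call has $\varsigma^2\ge1/(8\kappa)$. By Lemma 10, it uses $O(\ell+\kappa^2\ell^3\sigma^2/d)$ measurements and $O(\kappa^2\ell^3d)$ further snapshots. This gives the stated costs.

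**The parallel version.** Here each eigenvalue $\lambda$ of $K$ lies in $[\frac1{4\kappa},\frac54]\subset[(1-\varrho)^2,(1+\varrho)^2]$. Along its eigenvector, the ideal form of (3) is an autoregression with coefficients $1+\beta-\lambda$ and $-\beta$. Both characteristic roots have modulus $\varrho$, so the impulse response at lag $j$ is at most $(j+1)\varrho^j$ in absolute value.

The Yule–Walker equations give the stationary variance and lag-one covariance

$$\gamma_0=\frac{1+\beta}{2\lambda(2+2\beta-\lambda)}\le\frac1{2\lambda},\qquad \gamma_1=\frac{1+\beta-\lambda}{1+\beta}\,\gamma_0 .$$

The sum of two consecutive stationary values thus has variance $2(\gamma_0+\gamma_1)=1/\lambda$ exactly.

Starting from zero truncates the series for these variances. So every ideal state, including $v$, is Gaussian with covariance at most $K^{-1}$. The variance of $v$ along the eigenvector falls short of $1/\lambda$ by at most $C\kappa^{3/2}\varrho^{T'}$. By (4), $v$ is within $\delta/(4N)$ of $\mathcal N(0,K^{-1})$.

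The rest of the proof is unchanged. All probes of one iteration, over all $N$ chains, form one round. ∎

## Appendix B: Proof of Theorem 6(a)

We skip the Gaussian conversion and remove the effect of the noise by multiplying two coupled chains. For the precision matrix, constants may depend on $\kappa$. Put $N=\lfloor c/\psi^2\rfloor$. If $N=0$, the zero estimator suffices, so assume $N\ge1$.

For the covariance matrix, use $\kappa=1$ and $D=2I$, which is admissible. For the precision matrix, use $D=\hat D$. In both cases, estimate the diagonal to within $\psi/(4\kappa)$ with failure probability $d^{-2}$. By (5), this uses a small fraction of the budget. On success, $D=\hat D$ is admissible in the precision case, and there $\|K^{-1}-\Sigma^{-1}\|\le\kappa\psi$. It remains to estimate the entries of $K$ or of $K^{-1}$.

**One run.** Start two chains $v,v'$ at zero and run them for $Nd$ steps. They share the indices $i_t$ and standard normals $\xi_t$, but use separate probes with $\nu^2=1/(8\kappa)$. With $i=i_t$, the update is

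$$v_i\leftarrow v_i-\mathrm{Probe}(v,i,\nu)/D_{ii}+\xi_t/\sqrt{D_{ii}} .$$

At times $d,2d,\ldots,Nd$, record $v$ in the precision case, or a fresh probe of every coordinate of $Kv$ in the covariance case. Do the same for $v'$.

Fix an entry $(i,j)$. Let $\zeta\in\mathbb R^N$ list the $i$-th coordinates recorded by the first chain, and $\zeta'$ the $j$-th coordinates recorded by the second. The estimate is $\zeta^\top\zeta'/N$.

**Regularity.** For the analysis, make the probes exact whenever their argument is irregular. Then

$$w_t=\sum_{l\le t}c_{t,l}(\xi_l+\epsilon_l).$$

By Lemma 10, the normalized probe errors satisfy $\mathbb E[e^{\theta\epsilon_l}\mid\text{past}]\le e^{\theta^2/2}$ for $|\theta|\le\sqrt d$. Conditioning on the indices and using (6), we get $\mathbb Ee^{\sqrt d\,g^\top w_t}\le e^d$ for every unit vector $g$.

A $1/2$-net of size $5^d$ now gives $\mathbb P(\|w_t\|>8\sqrt d)\le5^de^{-3d}\le e^{-d}$. Since $Nd\le d^2$, the modification affects the run with probability at most $2d^2e^{-d}$.

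**Error of one run.** Take $(g,g')=(K^{1/2}e_i,K^{1/2}e_j)$ in the covariance case and $(g,g')=(K^{-1/2}e_i,K^{-1/2}e_j)$ in the precision case. These vectors have bounded norm, and the target is $g^\top g'$.

Let $A_{kl}=g^\top c_{kd,l}$ for $l\le kd$, and $A_{kl}=0$ otherwise. Put $\Gamma=AA^\top$, and define $A',\Gamma'$ from $g'$ in the same way. Then

$$\zeta=A\xi+\Delta,\qquad \Delta=A\epsilon+\pi,$$

where $\pi$ collects the errors of the recording probes. Similarly, $\zeta'=A'\xi+\Delta'$.

Given all indices and all of $\xi$, the probe errors of a chain are martingale differences with variance at most $1$, and the two chains are independent. So $\Delta$ and $\Delta'$ are conditionally independent and centered, with covariances at most $\Gamma+I$ and $\Gamma'+I$.

Now condition on the indices only. The variance of $\xi^\top A^\top A'\xi$ is at most $2\operatorname{tr}(\Gamma\Gamma')$. Each of the other three terms of $\zeta^\top\zeta'$ has second moment at most $\operatorname{tr}((\Gamma+I)(\Gamma'+I))$. Hence

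$$\mathbb E\big(\zeta^\top\zeta'-\operatorname{tr}(A^\top A')\big)^2\le C\big(N+\mathbb E\|\Gamma\|_{\rm F}^2+\mathbb E\|\Gamma'\|_{\rm F}^2\big).$$

For $k\ge l$, (6) gives $\Gamma_{kl}=g^\top Q_{kd,ld}(I-Q_{ld,0}Q_{ld,0}^\top)g$. By (7), $\mathbb E\Gamma_{kl}^2\le Ce^{-(k-l)/(24\kappa)}$, so the right-hand side above is $O(N)$. Also,

$$\operatorname{tr}(A^\top A')=Ng^\top g'-\sum_{k\le N}(Q_{kd,0}^\top g)^\top(Q_{kd,0}^\top g'),$$

and the last sum has expected absolute value $O(1)$ by (7). Thus one run has error at most $C/\sqrt N\le C'\psi$ with probability at least $3/4$.

Take the entrywise median of $C\log d$ independent runs and apply a union bound. The runs use $O(N(d+\sigma^2)\log d)$ measurements and $O(Nd^2\log d)$ further snapshots. This fits the budget if the constant in $N$ is small. ∎

## Appendix C: Proof of Theorem 6(b)

Rescaling by $6/7$ changes only constants, so we may work with the class $\|\Sigma-I\|\le1/6$. Let $p=\binom d2$ and $k=\lfloor\sqrt d/4\rfloor$. A *matching* is a set of disjoint pairs of indices.

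**Lemma 12.** *Let $P_{\mathcal M}$ be laws indexed by sets of pairs. Suppose that, for every matching $\mathcal M$ of size $k$, an estimator satisfies $P_{\mathcal M}(\hat{\mathcal M}=\mathcal M)\ge1/2$ and*

$$\sum_{e\notin\mathcal M}\mathrm{KL}(P_{\mathcal M}\|P_{\mathcal M\cup\{e\}})\le\Xi .$$

*Then $\Xi\ge cd^2\log d$.*

*Proof.* If $P(E)\ge1/2$, data processing gives $Q(E)\ge\frac14e^{-2\mathrm{KL}(P\|Q)}$. Two random distinct pairs meet with probability $4/(d+1)$, so at least half of all $k$-sets are matchings.

Sum over matchings and apply Jensen's inequality:

$$\frac18\binom pk(p-k)e^{-2\Xi/(p-k)}\le\sum_{\mathcal M}\sum_{e\notin\mathcal M}P_{\mathcal M\cup\{e\}}(\hat{\mathcal M}=\mathcal M)\le\binom p{k+1}.$$

The last step holds because the events attached to one $(k+1)$-set are disjoint. Thus $e^{2\Xi/(p-k)}\ge(k+1)/8$. ∎

For $e=\{i,j\}$, put $E_e=e_ie_j^\top+e_je_i^\top$. Let $W$ be symmetric, with zero diagonal and i.i.d. standard normal entries above it. Define

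$$\Sigma_{\mathcal M}=I+\omega W+\varepsilon\sum_{e\in\mathcal M}E_e,\qquad \varepsilon=c_1\min(\psi,1)\le\tfrac1{24}.$$

We take $\omega=1/(36\sqrt d)$ if $d/m$ is the largest of $d/m$, $\sigma^2/m$ and $d^2/n$. Otherwise we take $\omega=0$.

A reading on $b$ snapshots has the law of $(a^\top\Sigma a)\chi_b^2/b+\eta$. This formula defines the experiment for every symmetric matrix. Let $P_{\mathcal M}$ be the law of the transcript, averaged over $W$.

**Accurate estimation identifies the matching.** Let $\mathcal M$ be a matching. With probability $1-o(1)$ we have $\|W\|\le3\sqrt d$, and then $\|\Sigma_{\mathcal M}-I\|\le1/6$. With probability $1-o(1)$ we also have

$$\|\omega W\|_{\max}\le C\omega\sqrt{\log d}\le\varepsilon/20,$$

provided $c_0$ is small in terms of $c_1$.

For the inverse, put $F(t)=1/\max(t,5/6)$. Each entry of $F(\Sigma_{\mathcal M})$ is a $C\omega$-Lipschitz function of the entries of $W$. If $\{i,j\}\notin\mathcal M$, flip the sign of coordinate $i$ and of its partner, if it has one. This preserves the law of $\Sigma_{\mathcal M}$ and negates $F(\Sigma_{\mathcal M})_{ij}$, so that entry has mean zero. By Gaussian concentration, it is at most $C\omega\sqrt{\log d}\le\varepsilon/20$ in absolute value, except with probability $d^{-3}$.

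If $e\in\mathcal M$, this bound applies to entry $e$ of $\Sigma_{\mathcal M\setminus\{e\}}^{-1}$. Furthermore,

$$\Sigma_{\mathcal M}^{-1}-\Sigma_{\mathcal M\setminus\{e\}}^{-1}=-\varepsilon\,\Sigma_{\mathcal M}^{-1}E_e\Sigma_{\mathcal M\setminus\{e\}}^{-1}.$$

Both inverses are within $1/5$ of $I$, so the right-hand side is within $0.44\varepsilon$ of $-\varepsilon E_e$.

With probability $1-o(1)$, the off-diagonal entries of both $\Sigma_{\mathcal M}$ and its inverse are therefore larger than $\varepsilon/2$ in absolute value on $\mathcal M$, and at most $\varepsilon/20$ elsewhere.

Suppose a scheme has error below $\varepsilon/5$ with probability at least $2/3$ throughout the class. Thresholding at $\varepsilon/4$ then recovers $\mathcal M$ with probability at least $1/2$, so Lemma 12 applies.

**Information when $\omega>0$.** Reveal the exact values $a^\top\Sigma a$, and orthonormalize the successive measurement functionals on the $p$ off-diagonal coordinates. This gives at most $m$ unit vectors $\phi_t\in\mathbb R^p$, each determined by the past. Each new answer is conditionally Gaussian with variance $\omega^2$, and adding $e$ shifts its mean by $\varepsilon\phi_t(e)$. By the chain rule, we may take

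$$\Xi=\frac{\varepsilon^2m}{2\omega^2}\le C\varepsilon^2md .$$

**Information when $\omega=0$.** Let $q$ and $q_e$ be the values of $a^\top\Sigma a$ under $\mathcal M$ and $\mathcal M\cup\{e\}$. Both lie in $[\frac56,\frac76]\|a\|^2$, and $\sum_e(q-q_e)^2\le2\varepsilon^2\|a\|^4$.

Dropping the noise bounds the divergence of one reading by

$$\frac b2\left(\frac q{q_e}-1-\log\frac q{q_e}\right)\le\frac{Cb(q-q_e)^2}{\|a\|^4}.$$

Conditioning on $\chi_b^2$ instead bounds it by $3(q-q_e)^2/(2\sigma^2)$. So we may take $\Xi=C\varepsilon^2\min(n,md^2/\sigma^2)$.

In either case $\Xi\le Cc_1^2d^2\log d$, which contradicts Lemma 12 for small $c_1$. ∎

## Appendix D: Proof of Theorem 8

Let $G=\sqrt{2/d}\sum_jg_jA_j$, where the $A_j$ form an orthonormal basis of the symmetric matrices and the $g_j$ are i.i.d. standard normal. This is the Gaussian orthogonal ensemble, and $\mathbb EG^2=(1+1/d)I$. We use two published facts.

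- **(F1)** [20] A centered symmetric $d\times d$ Gaussian matrix $X$ satisfies $\mathbb E\|X\|\le C\big(\|\mathbb EX^2\|^{1/2}+\upsilon\log^{3/2}d\big)$, where $\upsilon^2=\sup_{\|B\|_{\rm F}\le1}\mathbb E(\operatorname{tr}BX)^2$.
- **(F2)** [21] With probability $1-o(1)$, $\|G\|\le2+d^{-1/4}$ and the spectral distribution of $G$ is within Kolmogorov distance $d^{-1/4}$ of the semicircle law $\mu_{\rm sc}$ on $[-2,2]$.

Define $U_{-1}=0$, $U_0=1$ and $U_{k+1}(t)=tU_k(t)-U_{k-1}(t)$. These Chebyshev polynomials are orthonormal for $\mu_{\rm sc}$, and they satisfy

$$U_{a+b}=U_aU_b-U_{a-1}U_{b-1},\qquad |U_k(t)|\le(k+1)e^{k\vartheta}\ \text{ for }|t|\le2\cosh\vartheta . \tag{8}$$

Fix $\vartheta\ge0$, and put

$$t_0=-2\cosh\vartheta,\qquad R(t)=\sum_{k=0}^{2r}U_k(t_0)U_k(t).$$

Then $\int Rq\,d\mu_{\rm sc}=q(t_0)$ for every polynomial $q$ of degree at most $2r$. In particular, the integral is nonnegative when $q$ is the square of a polynomial of degree at most $r$, as happens for the output of $r$ Krylov steps. The next proposition extends this positivity to arbitrary measurements.

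**Proposition 13.** *Let $z\in\mathbb R^d$ be computed from $m$ linear measurements of $G$ in $r$ rounds. Suppose $d^{-1/4}\le\gamma\le c/r^4$ and $m+2rd\le\gamma^2d^2$. Then, with probability $1-o(1)$ uniformly in these parameters,*

$$z^\top R(G)z\ge-Cr^6e^{2r\vartheta}\sqrt\gamma\,\|z\|^2 .$$

*Proof.* **Step 1: what each round reveals.** Append $2r$ rounds that measure $Gz,G^2z,\ldots,G^{2r}z$, at a cost of $d$ measurements each.

For $t\le3r$, let $\mathcal V_t$ be the orthogonal complement of the span of the earlier measurement matrices within the span after round $t$. Let $M_t$ be the projection of $G$ onto $\mathcal V_t$. Given the private randomness and the earlier rounds, $M_t$ is $\sqrt{2/d}$ times a standard Gaussian element of $\mathcal V_t$.

Put $S_t=\mathbb E[M_t^2\mid\text{past}]$, $M=\sum_tM_t$ and $S=\sum_tS_t$. Then

$$S\preceq(1+1/d)I,\qquad \operatorname{tr}S\le2\gamma^2d .$$

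Every symmetric matrix orthogonal to all the $\mathcal V_t$ annihilates the space $\mathcal K=\operatorname{span}(z,Gz,\ldots,G^{2r-1}z)$. Hence

$$Mv=Gv,\qquad Sv=(1+1/d)v\qquad(v\in\mathcal K). \tag{9}$$

**Step 2: a nilpotent factor.** Let $H_t$ be the span of the eigenvectors of $S_t$ with eigenvalue above $\gamma$. Then $\sum_t\dim H_t\le2\gamma d$.

Define $F_t$ and $L_t$ recursively. The space $F_t$ is spanned by $H_1,\ldots,H_t$, by the ranges of $L_1,\ldots,L_{t-1}$, and by $z$ if $t>r$. With $\Pi_t,\Phi_t$ the orthogonal projectors onto $H_t,F_t$, set

$$L_t=(I-\Phi_t)M_t\Pi_t,\qquad L=\sum_tL_t .$$

Both projectors are determined before $M_t$ is revealed, and $\dim F_t\le4\gamma d+1$.

The map $L_t^\top$ vanishes on $F_t$ and has range in $H_t$. It follows that $L_t^\top L_{t'}=0$ for $t\ne t'$, that $L^\top F_{t+1}\subset F_t$, and that $L^\top F_1=0$. Since $z\in F_{r+1}$,

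$$(L^\top)^{r+1}z=0. \tag{10}$$

**Step 3: approximation.** Condition on the past and drop the index $t$ from the projectors. With $\Pi^\perp=I-\Pi$,

$$M_t-L_t-L_t^\top=\Pi^\perp M_t\Pi^\perp+\Phi M_t\Pi+\Pi M_t\Phi-\Pi M_t\Pi .$$

This has norm at most $\|\Pi^\perp M_t\Pi^\perp\|+3\|\Phi M_t\Phi\|$. The two Gaussian matrices here have $\upsilon^2\le2/d$, and

$$\mathbb E(\Pi^\perp M_t\Pi^\perp)^2\preceq\Pi^\perp S_t\Pi^\perp\preceq\gamma I,\qquad \mathbb E(\Phi M_t\Phi)^2\preceq\frac{\dim F_t+1}{d}I\preceq6\gamma I .$$

The second bound follows by comparison with the full ensemble. By (F1) and Gaussian concentration, both norms are at most $C\sqrt\gamma$, except with probability $2e^{-c\gamma d}$.

For a unit vector $u\in H_t$, the Gaussian vector $M_tu$ has covariance at most $(2/d)I$. The Hanson–Wright inequality and a net of size $9^{\dim H_t}$ give $\|\Pi(M_t^2-S_t)\Pi\|\le C\sqrt\gamma$, except with probability $2e^{-c\gamma d}$. Also,

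$$L_t^\top L_t=\Pi M_t^2\Pi-(\Phi M_t\Pi)^\top(\Phi M_t\Pi),\qquad \|S_t-\Pi S_t\Pi\|\le\gamma .$$

Summing over the $3r$ rounds, with probability $1-o(1)$,

$$\|M-L-L^\top\|\le\epsilon,\qquad \|L^\top L-S\|\le\epsilon,\qquad \epsilon:=Cr\sqrt\gamma\le1/r . \tag{11}$$

In particular $\|L\|^2\le1+2\epsilon$, so $\|L^k\|\le C$ for $k\le2r$.

**Step 4: the Chebyshev recurrence.** Put $v_k=U_k(G)z$ and $z_k=(L^\top)^kz$. Since $r\le d^{1/16}$, (F2) and (8) give $\|v_k\|\le Cr\|z\|$ for $k\le2r$. For $k<2r$, (9) and (11) yield

$$v_{k+1}=Gv_k-v_{k-1}=(L+L^\top)v_k-L^\top Lv_{k-1}+\Delta_k,\qquad\|\Delta_k\|\le C\epsilon r\|z\|.$$

The vectors $p_k=v_k-Lv_{k-1}$ therefore satisfy $p_0=z$ and $p_{k+1}=L^\top p_k+\Delta_k$. Thus $\|p_k-z_k\|\le C\epsilon r^2\|z\|$. Since $v_k=\sum_{a\le k}L^ap_{k-a}$,

$$\Big|z^\top U_k(G)z-\sum_{a+b=k}z_a^\top z_b\Big|\le C\epsilon r^3\|z\|^2\qquad(k\le2r). \tag{12}$$

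**Step 5: positivity.** Let $y=\sum_{a\le r}U_a(t_0)z_a$. By (10), $z_a=0$ for $a>r$, so $L^\top y=\sum_{a\le r}U_{a-1}(t_0)z_a$. The identity in (8) now gives

$$\sum_{k\le2r}U_k(t_0)\sum_{a+b=k}z_a^\top z_b=\|y\|^2-\|L^\top y\|^2\ge-2\epsilon\|y\|^2 .$$

Finally, $\|y\|\le Cr^2e^{r\vartheta}\|z\|$ and $\sum_{k\le2r}|U_k(t_0)|\le Cr^2e^{2r\vartheta}$. Combining these bounds with (12) proves the proposition. ∎

*Proof of Theorem 8.* Let $\gamma=c_2\kappa^{-8}e^{-20r/\sqrt\kappa}$ with $c_2$ small, so that $\gamma\le c/r^4$. Suppose, for a contradiction, that $\max\{m,d^{3/2}\}\le\gamma^2d^2/2$. Then $\gamma\ge d^{-1/4}$ and $2rd\le d^{3/2}$, so the hypotheses of Proposition 13 hold.

Run the scheme on

$$\Sigma=q(G),\qquad q(t)=\tfrac15(2+10/\kappa+t),$$

extending it arbitrarily to matrices outside its class. Its measurements are equivalent to linear measurements of $G$. Since $d^{-1/4}\le\gamma\le1/\kappa$, (F2) gives $\kappa^{-1}I\preceq\Sigma\preceq I$ with probability $1-o(1)$.

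Choose $t_0=-2-20/\kappa$, so that $2\vartheta\le9/\sqrt\kappa$. Then

$$\int Rq\,d\mu_{\rm sc}=q(t_0)=-2/\kappa .$$

For $|t|\le2+d^{-1/4}$, (8) gives $|R(t)|\le Cr^2e^{2r\vartheta}$. Markov's polynomial inequality then gives $|R'(t)|\le Cr^4e^{2r\vartheta}$ on the same interval.

Let $z\sim\mathcal N(0,\Sigma)$ be a true sample. The conditional mean of $z^\top R(G)z$ is $\operatorname{tr}(R(G)q(G))$, and its conditional variance is at most $2d\|R(G)\|^2$. By (F2) and Chebyshev's inequality, with probability $1-o(1)$,

$$\|z\|^2\le2d,\qquad \frac{z^\top R(G)z}{d}\le-\frac2\kappa+Cr^4e^{2r\vartheta}d^{-1/4}.$$

The output of the scheme satisfies these two inequalities with probability at least $1/2-o(1)$. It satisfies the conclusion of Proposition 13 with probability $1-o(1)$. Both therefore hold for some outcome. Using $r^6\le C\kappa^3e^{r/\sqrt\kappa}$, we obtain

$$\frac2\kappa\le Cr^6e^{9r/\sqrt\kappa}\sqrt\gamma\le C\kappa^3e^{10r/\sqrt\kappa}\sqrt\gamma=\frac{C\sqrt{c_2}}{\kappa}.$$

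This is false for small $c_2$. ∎
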